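\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Asmse}{Asmse}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathrm{E}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}_{x,a}}
\newcommand{\emp}{\hat\beta_{\mathrm{emp}}}
\newcommand{\reg}{\hat\beta_{\mathrm{reg}}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}
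\newcommand{\seff}{\sigma^2_{\mathrm{eff}}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{A Short Proof of Intrinsic Efficiency for\\ Empirical Likelihood Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation estimates the value of one policy from trajectories logged under another. Kallus and Uehara showed that an empirical likelihood estimator, EMP, is asymptotically as accurate as the best estimator in a linear class of control variates, while remaining bounded and stable. Existing proofs of such results localize a Lagrange multiplier and then expand in it. We replace these steps by one application of the Cauchy--Schwarz inequality: if the least squares weights lie within $\varepsilon<1$ of one, then the empirical likelihood weights exist and differ from them by at most $\varepsilon^2/(1-\varepsilon)$ on average. The bound is deterministic, so a single argument covers bandits, reinforcement learning, and Q-functions fitted on the same data. We also show that two clauses of the multi-step theorem, whose wording goes beyond the original proof, are false if read literally.
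\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), a behavior policy produces the data and we want the expected return of a different policy. The standard estimators for contextual bandits and reinforcement learning (RL) are importance sampling (IS), self-normalized IS (SNIS), their stepwise versions SIS and SNSIS \citep{precup}, and the doubly robust (DR) estimator \citep{jiang}. Building on work of Tan \citep{tan04,tan10}, Kallus and Uehara \citep{ku} combine these by fitting control variates, either by regression (REG) or by empirical likelihood (EMP). Their main theorem says that EMP has the asymptotic mean squared error (MSE) of REG, that it is locally and intrinsically efficient, and that it is bounded and stable. This is Theorem~4.3 of \citep{ku}. Its bandit forms are Lemma~3.1 and Theorems~3.2 and~3.3 there.

The difficulty is that the EMP weights are defined implicitly, through a Lagrange multiplier. Earlier work handles this in two ways. The first, taken in \citep{ku}, is \emph{M-estimation}. One proves that the multiplier is consistent by a uniform law of large numbers, linearizes its estimating equation, and controls the reweighted average by a Donsker argument and a further expansion.

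The second, and the shortest we know of, is \emph{Owen's argument} \citep{owen90,owen01,qin}. One shows that the origin is inside the convex hull of the sampled control variates with high probability, and that the multiplier is $O_p(n^{-1/2})$. One then solves its equation up to a remainder and substitutes the result into an expansion of the weights. This plan extends to estimated constraints \citep{hjort,wang} and remains in use \citep{shen}. The asymptotic equivalence of likelihood weighting and regression is itself classical \citep{deville,glynn,tan04}. Closest to our approach are Deville and S\"arndal \citep{deville} and Arradi-Alaoui \citep{arradi}, who approximate implicit weights by regression weights. Both do so by expanding in the multiplier.

Our proof has two steps: (1) analyze REG, which is explicit, and (2) bound the distance between the EMP and REG weights using the REG weights alone. Step (2) is Lemma~\ref{lem:key}, which is the new ingredient. Its proof takes a few lines and involves no probability, no matrices, and no estimate of the multiplier. Step (1) also covers SIS, SNSIS, and DR, so they need no variance calculations of their own. Table~\ref{tab:proofs} compares the arguments.

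We prove the bandit results for EMP, and the RL result in the form that the proof in \citep{ku} addresses. For horizons above one, the definitions in \citep{ku} literally ask for more in two places. Section~\ref{sec:limits} gives counterexamples to both.

\begin{table}[t]
\centering
\caption{Steps used to derive the asymptotic MSE of EMP.}
\label{tab:proofs}
\begin{tabular}{lccc}
\toprule
 & Proof in \citep{ku} & Owen's argument & Here\\
\midrule
Existence of the weights & presumed & convex hull lemma & Lemma~\ref{lem:key}\\
Consistency or rate of the multiplier & \checkmark & \checkmark & \\
Linearization of its equation & \checkmark & \checkmark & \\
Expansion of the estimator in it & \checkmark & \checkmark & \\
Donsker argument for the weights & \checkmark & & \\
\bottomrule
\end{tabular}
\end{table}

\section{Off-Policy Evaluation in Markov Decision Processes}

We observe $n$ independent trajectories $(x_t,a_t,r_t)_{t=0}^{T-1}$ generated by a known policy $\pi_b$. Given $(x_t,a_t)$, the reward $r_t\in[0,R_{\max}]$ and the next state are drawn independently of each other and of the past. The evaluation policy $\pi_e$ vanishes wherever $\pi_b$ does. The target $\beta^*$ is the expectation of $\sum_t\gamma^tr_t$ under $\pi_e$, where $\gamma\in[0,1]$. We write $\E$ for expectation under $\pi_b$, $\En$ for the sample mean, and $\D$ for all observed states and actions. Set $\omega_{-1}=1$ and
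\[
\omega_t=\prod_{s=0}^t\frac{\pi_e(a_s|x_s)}{\pi_b(a_s|x_s)},\qquad
Y=\sum_{t=0}^{T-1}\gamma^t\omega_tr_t ,
\]
so that $\E[Y]=\beta^*$. A bounded function $m(x,a)$ defines the control variate
\[
\F_t(m)=\gamma^t\Big\{\omega_t\,m(x_t,a_t)-\omega_{t-1}\sum_a\pi_e(a|x_t)\,m(x_t,a)\Big\},
\]
which has mean zero given the trajectory up to $x_t$. For constant $m$ these telescope:
\begin{equation}\label{eq:tele}
\gamma^t(\omega_t-1)=\sum_{s=0}^t\gamma^{t-s}\F_s(1).
\end{equation}
We write $\Asmse[\hat\beta]=\sigma^2/n$ when $\sqrt n(\hat\beta-\beta^*)$ converges in law to $N(0,\sigma^2)$. This is the meaning used in the proofs of \citep{ku}. Appendix~\ref{app:further} treats the MSE itself.

\subsection{Estimators and Properties}

Let $Q_t$ and $V_t$ be the Q-function and value function of $\pi_e$ from time $t$, with $V_T=0$. Let $q_t(x,a;\tau)$ be a model for $Q_t$, with $\tau$ in a compact set $\Theta\subset\mathbb R^k$. The fitted parameter $\hat\tau\in\Theta$ may depend on the whole sample.

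\textbf{Standard estimators:} With $\hat b_t=\En[\omega_tr_t]/\En[\omega_t]$,
\[
\hat\beta_{\mathrm{sis}}=\En[Y],\qquad
\hat\beta_{\mathrm{snsis}}=\sum_t\gamma^t\hat b_t,\qquad
\hat\beta_{\mathrm{dr}}=\En\Big[Y-\sum_t\F_t(q_t(\cdot\,;\hat\tau))\Big].
\]
IS and SNIS are obtained from SIS and SNSIS by replacing every $\omega_t$ by $\omega_{T-1}$.

\textbf{REG and EMP:} These use a vector $\hat g$ of control variates, with population counterpart $g$. There are two versions.
\begin{itemize}
\item \emph{Linear:} $T=1$, $q_0=\tau^\top\phi(x,a)$, and $\hat g=g=(\F_0(1),\F_0(\phi_1),\dots,\F_0(\phi_k))$.
\item \emph{Plug-in:} $T\ge1$, $g_\tau=(\F_t(1),\F_t(q_t(\cdot\,;\tau)))_{t<T}$, $\hat g=g_{\hat\tau}$, and $g=g_{\tau^\dagger}$, where $\tau^\dagger$ is the limit of $\hat\tau$.
\end{itemize}
In either version,
\begin{align*}
\reg&=\En[Y-\hat\zeta^\top\hat g],&
\hat\zeta&\in\argmin_\zeta\En[(Y-\zeta^\top\hat g)^2],\\
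\emp&=\En[pY],\quad p=\frac1{1+\hat\xi^\top\hat g},&
\hat\xi&\in\argmax_\xi\En[\log(1+\xi^\top\hat g)].
\end{align*}
The maximum is over the open set where $1+\xi^\top\hat g>0$ at all sample points. If it is not attained, we put $\emp=0$. If it is, the first-order condition gives
\begin{equation}\label{eq:foc}
\En[p\hat g]=0,\qquad\text{and hence}\qquad \En[p]=\En[p(1+\hat\xi^\top\hat g)]=1 .
\end{equation}
Thus the normalizing constant $\hat c=\En[p]$ of \citep{ku} can be omitted.

\begin{assumption}\label{as}
(a1) The ratios $\omega_t$ and the functions $\phi_j$ and $q_t$ are uniformly bounded, and $\hat\tau\pto\tau^\dagger$. For the plug-in version only: (a2) $|g_\tau-g_{\tau'}|\le L|\tau-\tau'|$ with $\E[L^2]<\infty$, and (a3) $\Sigma=\E[gg^\top]$ is nonsingular.
\end{assumption}

Before imposing (a3), we delete one at a time any coordinate that is almost surely a fixed linear combination of the others, for all $\tau$. This changes neither estimator. In the linear version it makes $\Sigma$ nonsingular automatically.

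\begin{remark}
The proofs in \citep{ku} use (a2) and (a3) without listing them: they invoke the Lipschitz criterion of \citep[Example~19.7]{vdv} and invert $\Sigma$. Some such conditions are needed. Without continuity, one could change the model at the single point $\tau^\dagger$, altering the claimed variance but not the estimator. Without (a3), one could have $q_0=\tau\phi$ with a scalar $\hat\tau\ne0=\tau^\dagger$. The estimator would then use $\F_0(\phi)$, while the claimed variance would ignore it.
\end{remark}

The properties at issue are the following.

\begin{definition}[Local efficiency]
Call the model well specified if $Q_0$ is in the span of the $\phi_j$ (linear version), or if $q_t(\cdot\,;\tau^\dagger)=Q_t$ for all $t$ (plug-in version). An estimator is locally efficient if in that case its asymptotic MSE is $\seff/n$, where
\[
\seff=\var[V_0(x_0)]+\sum_t\gamma^{2t}\E[\omega_t^2\delta_t^2],\qquad
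\delta_t=r_t+\gamma V_{t+1}(x_{t+1})-Q_t(x_t,a_t).
\]
\end{definition}

This is the bound that DR attains under a correct model \citep{jiang}, and the one meant in \citep{ku}. For $T>1$ it is the semiparametric bound when the Markov property is not exploited \citep{drl}.

\begin{definition}[Intrinsic efficiency]\label{def:intr}
Whether or not the model is well specified, the asymptotic MSE is at most that of each of SIS, SNSIS, and DR.
\end{definition}

\begin{definition}[Boundedness and stability]\label{def:stab}
An estimator $\hat\beta$ is 1-bounded if $0\le\hat\beta\le\sum_t\gamma^tR_{\max}$. It is stable if
$\var[\hat\beta\mid\D]\le\sum_t\gamma^{2t}\max_i\var[r_t^{(i)}\mid\D]$.
\end{definition}

For $T=1$ these are the definitions of \citep{ku}. For $T>1$ they are the statements addressed in the proofs of Theorems~4.2 and~4.3 there; see Section~\ref{sec:limits}.

\section{From REG to EMP for Contextual Bandits}

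The two lemmas of this section do not depend on the horizon, so we state them for all $T$. Proofs are in Appendix~\ref{app:proofs}.

\subsection{REG: Explicit Weights}

Identify a function of the trajectory with the vector of its $n$ sampled values. Let $\G\subset\mathbb R^n$ be the span of the coordinates of $\hat g$, and let $\Pi$ be the orthogonal projection onto $\G$. Put
\begin{equation}\label{eq:v}
\ell=\Pi1,\qquad v=1-\ell,\qquad\varepsilon=\max_i|\ell_i| .
\end{equation}
Because $\Pi$ is self-adjoint, REG is a weighted mean, as is well known \citep{deville,portier}:
\begin{equation}\label{eq:regw}
\reg=\En[Y-\Pi Y]=\En[vY].
\end{equation}
The next lemma is the usual least squares theory of control variates \citep{glynn}.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as}, $\varepsilon=O_p(n^{-1/2})$, and $\hat\zeta$ converges in probability to the minimizer of $\var[Y-\zeta^\top g]$. Moreover, for any random coefficients $\tilde\zeta$ converging in probability to a constant $\zeta$,
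\[
\Asmse\big[\En[Y-\tilde\zeta^\top\hat g]\big]=n^{-1}\var[Y-\zeta^\top g].
\]
\end{lemma}

\subsection{EMP: A Deterministic Comparison}

\begin{lemma}\label{lem:key}
Let $\G$ be any subspace of $\mathbb R^n$, define $\ell,v,\varepsilon$ by \eqref{eq:v}, and suppose $\varepsilon<1$. Then $\En[\log(1+h)]$ has a unique maximizer over $\{h\in\G:1+h>0\}$, and at this maximizer $p=1/(1+h)$ satisfies
\[
\En|p-v|\le\frac{\varepsilon^2}{1-\varepsilon}.
\]
\end{lemma}

The reason is that $p-v$ is orthogonal to $\G$, while $1/v-1/p$ differs from an element of $\G$ by exactly $\ell^2/v$. Taking the inner product of the two therefore removes the unknown $h$.

\begin{remark}
The vector $\ell$ is the first Newton step from $h=0$. In this respect the lemma resembles the quadratic convergence bounds for self-concordant functions, a theory that Owen \citep{owen13} applied to computing empirical likelihood. We do not use that theory.
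\end{remark}

The two lemmas give $\emp-\reg=O_p(n^{-1})$, and with it the bandit theorem.

\begin{theorem}\label{thm:cb}
Let $T=1$ and let Assumption~\ref{as} hold. The linear version of EMP is locally and intrinsically efficient, 1-bounded, and stable, and
\[
\Asmse[\emp]=n^{-1}\min_{\zeta\in\mathbb R,\ \tau\in\mathbb R^k}\var\big[\omega_0r_0-\F_0(\zeta+\tau^\top\phi)\big].
\]
\end{theorem}

\section{From REG to EMP for Reinforcement Learning}

\subsection{EMP with a Fitted Q-Function}

Lemma~\ref{lem:key} holds for every subspace, including one chosen after seeing the data. Hence the same proof applies to the plug-in version. The case $T=1$ below is the practical bandit estimator of \citep{ku}.

\begin{theorem}\label{thm:rl}
Under Assumption~\ref{as}, the following hold for the linear version, and for the plug-in version with any $T$.
\begin{enumerate}
\item[(i)] $\emp-\reg=O_p(n^{-1})$, and
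\[
\Asmse[\emp]=\Asmse[\reg]=\sopt/n,\qquad\text{where}\quad\sopt=\min_\zeta\var[Y-\zeta^\top g].
\]
\item[(ii)] Both estimators are intrinsically efficient.
\item[(iii)] Both estimators are locally efficient.
\item[(iv)] EMP is 1-bounded. It is stable whenever $\hat g$ is determined by $\D$.
\end{enumerate}
\end{theorem}

The condition in (iv) is automatic in the linear version. In the plug-in version it holds when $\hat\tau$ does not depend on the rewards. This is the ``partial stability'' claimed for that version in the proof in \citep{ku}.

\subsection{Two Limits of the Multi-Step Statement}\label{sec:limits}

The definition of intrinsic efficiency in \citep{ku} also lists the non-stepwise IS and SNIS, which the RL proof there does not treat. Liu, Bacon, and Brunskill \citep{liu} showed that IS can have smaller variance than SIS. It can beat EMP as well.

Also, the definition of stability in \citep{ku} asks for the bound $\max_i\var[\sum_t\gamma^tr_t^{(i)}\mid\D]$. The proof there has the maximum inside the sum, as in Definition~\ref{def:stab}. Neither stronger statement holds.

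\begin{proposition}\label{prop:counter}
For each of the following there is an example with $T=2$ that satisfies Assumption~\ref{as}:
(a) $\sopt>0$ but SNIS equals $\beta^*$ exactly;
(b) $\sopt>0$ but IS equals $\beta^*$ exactly;
(c) $\hat g$ is determined by $\D$ and every return has conditional variance $\sigma^2>0$, but $\var[\emp\mid\D]=9\sigma^2/8$ with positive probability.
\end{proposition}

\section{Conclusion and Discussion}

EMP inherits the efficiency of REG because their weights agree to second order in every sample in which the REG weights are nearly uniform. All the probabilistic work is then done on a least squares estimator. Empirical process theory is needed only for a fitted Q-function, and only in the form that is already needed to find the asymptotic MSE of DR.

The bound in Lemma~\ref{lem:key} does not involve the dimension of $\G$. It may therefore be useful when the horizon or the number of control variates grows with $n$, which we have not pursued.

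\appendix

\section{Further Properties of REG and EMP}\label{app:further}

This appendix covers other readings of the definitions in \citep{ku}. Theorems~\ref{thm:cb} and~\ref{thm:rl} do not depend on it. The first result upgrades convergence in law to convergence of the MSE, a step not taken in \citep{ku}.

\begin{proposition}\label{prop:mse}
Let Assumption~\ref{as} hold. In the plug-in version, suppose also that $\Sigma_\tau=\E[g_\tau g_\tau^\top]$ is nonsingular on a compact set $U\subset\Theta$ with $\Pr(\hat\tau\notin U)=o(1/n)$; one may have $U=\Theta$. Then $n\E[(\hat\beta-\beta^*)^2]\to\sopt$ for both $\hat\beta=\emp$ and $\hat\beta=\reg$.
\end{proposition}

In the linear version, \citep{ku} confines the coefficients of the $\F_0(\phi_j)$ to a sufficiently large compact set and divides the estimator by $\hat c$. For RL, it chooses the REG coefficients by minimizing, at $\tau=\hat\tau$, the sample mean of
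\begin{equation}\label{eq:crit}
\sum_t\var\big[\E[Y-\zeta^\top g_\tau\mid\mathcal H_t]\bigm|\mathcal H_{t-1}\big],
\end{equation}
where $\mathcal H_t$ is the trajectory through $r_t$ and $\mathcal H_{-1}$ is trivial.

\begin{proposition}\label{prop:variants}
(a) Theorem~\ref{thm:cb} holds for the constrained EMP if the compact set contains a neighborhood of $0$. (b) Under Assumption~\ref{as}, REG based on \eqref{eq:crit} has asymptotic MSE $\sopt/n$.
\end{proposition}

\section{Proofs}\label{app:proofs}

For the plug-in version we use the following textbook fact \citep[Theorem~19.5, Example~19.7, Lemma~19.24, Corollary~19.35]{vdv}. Part (b) is used only for Proposition~\ref{prop:mse}.

\begin{fact}\label{fact}
Let $f_\tau$, $\tau\in\Theta$, be uniformly bounded measurable functions with $|f_\tau-f_{\tau'}|\le L|\tau-\tau'|$ and $\E[L^2]<\infty$. Put $\mathbb G_n(\tau)=\sqrt n(\En[f_\tau]-\E[f_\tau])$. Then (a) $\hat\tau\pto\tau^\dagger$ implies $\mathbb G_n(\hat\tau)-\mathbb G_n(\tau^\dagger)\pto0$, and (b) $\E[\sup_\tau|\mathbb G_n(\tau)|]$ is bounded in $n$.
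\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We have
\[
\En|\hat g-g|=o_p(1),\qquad\En[\hat g-g]=o_p(n^{-1/2}).
\]
In the linear version $\hat g=g$. In the plug-in version, the first relation follows from (a2), and the second from Fact~\ref{fact}(a), since $\E[g_\tau]=0$ for all $\tau$.

The first relation, boundedness, and the law of large numbers give $\hat\Sigma:=\En[\hat g\hat g^\top]\pto\Sigma$ and
\[
\hat\zeta=\hat\Sigma^{-1}\En[\hat gY]\pto\Sigma^{-1}\E[gY].
\]
This limit minimizes $\var[Y-\zeta^\top g]$ because $\E[g]=0$. The second relation gives $\En[\hat g]=O_p(n^{-1/2})$. Since $\ell=\hat g^\top\hat\Sigma^{-1}\En[\hat g]$ and $\hat g$ is bounded, $\varepsilon=O_p(n^{-1/2})$. Finally,
\[
\En[Y-\tilde\zeta^\top\hat g]=\En[Y-\zeta^\top g]-(\tilde\zeta-\zeta)^\top\En[\hat g]-\zeta^\top\En[\hat g-g].
\]
The last two terms are $o_p(n^{-1/2})$, and the central limit theorem applies to the first.
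\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We have $v>0$ and $v\perp\G$. The set $\{h\in\G:1+h\ge0\}$ is compact, because $\En[v(1+h)]=\En[v]$ on it. The product $\prod_i(1+h_i)$ has a maximum there, which is at least its value $1$ at $h=0$. So a maximizer exists with $1+h>0$, and strict concavity of the logarithm makes it unique.

As in \eqref{eq:foc}, $p\perp\G$ and $\En[p]=1$. Hence $u=p-v$ is orthogonal to $\G$, and $\En[pv]=\En[p]-\En[p\ell]=1$. Also
\[
\frac u{pv}=\frac1{1-\ell}-(1+h)=\frac{\ell^2}v+(\ell-h),\qquad\ell-h\in\G .
\]
By the Cauchy--Schwarz inequality,
\[
(\En|u|)^2\le\En[pv]\;\En\Big[\frac{u^2}{pv}\Big]=\En\Big[u\,\frac{\ell^2}v\Big]\le\frac{\varepsilon^2}{1-\varepsilon}\,\En|u| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cb} and~\ref{thm:rl}]
Theorem~\ref{thm:cb} is the linear case of Theorem~\ref{thm:rl}, so we prove the latter.

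\textbf{(i) Asymptotic MSE.} By Lemma~\ref{lem:reg}, $\varepsilon<1$ with probability tending to one. On that event, \eqref{eq:regw} and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:diff}
|\emp-\reg|=|\En[(p-v)Y]|\le\|Y\|_\infty\frac{\varepsilon^2}{1-\varepsilon}.
\end{equation}
The right side is $O_p(n^{-1})$, and Lemma~\ref{lem:reg} with $\tilde\zeta=\hat\zeta$ gives $\Asmse[\reg]=\sopt/n$.

\textbf{(ii) Intrinsic efficiency.} By Lemma~\ref{lem:reg}, it suffices to write each competitor as $\En[Y-\tilde\zeta^\top\hat g]$ with convergent $\tilde\zeta$. SIS and DR have this form by definition. Self-normalization is also a control variate correction (compare \citep{jeunen}): from $\En[\omega_tr_t]=\hat b_t\En[\omega_t]$ we get
\[
\hat\beta_{\mathrm{snsis}}=\En\Big[Y-\sum_t\hat b_t\,\gamma^t(\omega_t-1)\Big].
\]
This has the required form by \eqref{eq:tele}, since $\hat b_t\pto\E[\omega_tr_t]$.

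\textbf{(iii) Local efficiency.} For any bounded functions $m_t$, rearranging the sum gives
\[
Y-\sum_t\F_t(m_t)=V_0(x_0)+\sum_t\big\{\F_t(Q_t-m_t)+\gamma^t\omega_t\delta_t\big\}.
\]
Reveal the trajectory in the order $x_0,\ a_0,\ (r_0,x_1),\ a_1,\dots$. The terms after $V_0(x_0)$ are then successive martingale differences; for $\gamma^t\omega_t\delta_t$ this is the Bellman equation. So the variance equals $\seff+\sum_t\E[\F_t(Q_t-m_t)^2]$. Every $\zeta^\top g$ has the form $\sum_t\F_t(m_t)$, and a well-specified model allows $m_t=Q_t$. Hence $\sopt=\seff$.

\textbf{(iv) Boundedness and stability.} When the maximum is attained,
\[
\emp=\sum_t\sum_i\alpha_{it}\,r_t^{(i)},\qquad\alpha_{it}=n^{-1}\gamma^tp_i\,\omega_t^{(i)}\ge0,\qquad\sum_i\alpha_{it}=\gamma^t,
\]
where the last equality follows from \eqref{eq:tele} and \eqref{eq:foc}. Otherwise $\emp=0$. In both cases EMP is 1-bounded. If $\D$ determines $\hat g$, it also determines which case occurs and the values $\alpha_{it}$. Given $\D$, the rewards are independent. The conditional variance is therefore either zero or
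\[
\sum_t\sum_i\alpha_{it}^2\var[r_t^{(i)}\mid\D]\le\sum_t\gamma^{2t}\max_i\var[r_t^{(i)}\mid\D].\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the counterexamples and Appendix~\ref{app:further}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\gamma=1$ and actions $\pm1$.

(a), (b) Let $\pi_b(1|x)=1/2$ and $\pi_e(1|x)=3/4$. Then $\omega_0=1+a_0/2$ and $\omega_1=\omega_0+\omega_0a_1/2$. Let $x_0=(z,s)$ be uniform on $\{0,1\}\times\{-1,1\}$, let $x_1=(z,s,a_0)$, and take the fixed model $q_t=s$. The vector
\[
g=\tfrac12(a_0,\ sa_0,\ \omega_0a_1,\ s\omega_0a_1)
\]
has orthogonal nonzero coordinates, so Assumption~\ref{as} holds. Put $r_0=z$ and $r_1=R-z$, with $R=1$ in (a) and $R=3/\omega_1$ in (b). All rewards lie in $[0,12]$. In (a), SNIS is identically $1=\beta^*$. In (b), IS is identically $3=\beta^*$. In both cases,
\[
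Y=\{\omega_1R-\omega_0a_1/4\}-(z-\tfrac12)\,\omega_0a_1/2 .
\]
The term in braces is an affine function of $g$. The other term is uncorrelated with $g$, because $z$ is independent of $(s,a_0,a_1)$. Its variance is $\E[\omega_0^2]/16=5/64$, so $\sopt=5/64$.

(c) Keep the policies at time $0$. At time $1$ take $\pi_b(1|x)=1/4$ and $\pi_e(1|x)=3/4$, and let the state record $a_0$. If $a_0=1$, let $r_0$ have variance $\sigma^2$ and $r_1=0$. If $a_0=-1$, let $r_0=0$ and let $r_1$ have conditional variance $\sigma^2$. Take $q_t=0$, so that $g=(\omega_0-1,\omega_1-\omega_0)$ after deleting zero coordinates, and take $n=2$. With positive probability the two values of $(\omega_0,\omega_1)$ are $(\frac32,\frac12)$ and $(\frac12,\frac32)$. Then $\En[g]=0$, so $p=1$ and $\emp=\frac34(r_0^{(1)}+r_1^{(2)})$. Its conditional variance is $9\sigma^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
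In the linear version, read $g_\tau=g$ and $U=\Theta$. Let $B$ bound $|Y|$ and $|g_\tau|$. Both estimators are bounded by $B$, since $\En[p]=1$ and $\En[v^2]\le1$. Thus the event $\hat\tau\notin U$ contributes $o(1/n)$ to the MSE. By continuity and compactness, $\Sigma_\tau\succeq2\lambda I$ on $U$ for some $\lambda>0$. Set
\[
\Delta=|\En[Y]-\beta^*|+\sup_{\tau\in U}|\En[g_\tau]|+\sup_{\tau\in U}\|\En[g_\tau g_\tau^\top]-\Sigma_\tau\| .
\]
Suppose $\hat\tau\in U$. If $\Delta\le\min\{\lambda,\lambda/(2B)\}$, then $\hat\Sigma\succeq\lambda I$ and $\varepsilon\le B\Delta/\lambda\le1/2$. By \eqref{eq:regw} and \eqref{eq:diff}, both estimators then satisfy $|\hat\beta-\beta^*|\le\Delta+2B\varepsilon\le C\Delta$ for a constant $C$. For larger $\Delta$, the bound $C\Delta$ follows from boundedness after increasing $C$.

By Fact~\ref{fact}(b), applied to each coordinate, $\E[\Delta]=O(n^{-1/2})$. Changing one trajectory changes $\Delta$ by at most $C'/n$. The bounded differences inequality \citep{mcd} therefore gives $\Pr(\Delta>\E[\Delta]+s)\le\exp(-2ns^2/C'^2)$ for $s>0$, so $\E[\Delta^4]=O(n^{-2})$. Hence $n(\hat\beta-\beta^*)^2\mathbf 1\{\hat\tau\in U\}$ is uniformly integrable, and Theorem~\ref{thm:rl}(i) gives the claim.
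\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) Let $|g|\le B$, and let $h=\hat\xi^\top g$ be the unconstrained maximizer. Since $|p-1|=|h|/(1+h)$ and $|h|\le B|\hat\xi|$, on the event $\varepsilon<1$ we have
\[
\frac{\lambda_{\min}(\hat\Sigma)\,|\hat\xi|}{B(1+B|\hat\xi|)}\le\En|p-1|\le\frac{\varepsilon^2}{1-\varepsilon}+\varepsilon\pto0 .
\]
So $\hat\xi\pto0$, and the constrained and unconstrained estimators coincide with probability tending to one. In the constrained problem the coefficient of $\F_0(1)=\omega_0-1$ is still free, so $\En[p\omega_0]=\En[p]=\hat c$. The proof of (iv) therefore applies with $p/\hat c$ in place of $p$.

(b) Expression \eqref{eq:crit} is quadratic in $\zeta$, and its mean is $\var[Y-\zeta^\top g_\tau]$ by orthogonality of martingale increments. Its coefficients are bounded, and by (a2) they are Lipschitz in $\tau$ with an integrable constant. Their sample means at $\hat\tau$ therefore converge in probability to the coefficients of $\var[Y-\zeta^\top g]$. By (a3) the minimizers converge as well, and Lemma~\ref{lem:reg} applies.
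\end{proof}

\end{document}
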